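\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\W}{\mathtt{W}}

\begin{document}

\title{Zero-Error Communication over Quantum Byzantine Multiple Access Channels: Measurement Disturbance Costs at Most Half the Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver who measures a quantum signal to decode a dishonest sender may destroy the messages of the honest ones. Does this cost any rate when the code and the measurement are chosen optimally? We answer this question for deterministic codes over classical-quantum multiple-access channels with finite input alphabets, finite-dimensional output, and $k$ senders of whom at most $s$ are adversarial. The benchmark is a receiver with a separate copy of the output for each message. Under vanishing maximal error nothing is lost. Under zero error there can be a loss, which has no classical counterpart. We give a regularized formula for the zero-error capacity region and deduce that all senders can always keep half of their benchmark rates simultaneously, for every $k$ and $s$. The factor one half is optimal for every $k\ge2$, even with a single adversary. For a family of channels built from pairs of bases, we obtain single-letter capacity regions.
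\end{abstract}

\section{Introduction}

Devices that share a communication medium cannot always trust each other. If one of them is compromised, the others should still be able to reach the receiver, even though the receiver does not know which device is at fault.

For trustworthy senders, the capacity region of the multiple-access channel was found in \cite{Ahl} and \cite{Lia}, and that of its classical-quantum version in \cite{Win}. External jammers were treated in \cite{Ja} for classical multiple-access channels, and in \cite{Ahl/Bli} and \cite{Da/Wa/Ha} for classical-quantum channels. The Byzantine multiple-access channel, in which the jammer is one of the senders, is due to Sangwan, Bakshi, Dey, and Prabhakaran (\cite{Sa1}, \cite{Sa2}). With two senders its classical capacity region is a rectangle, because the receiver can run one decoder per sender on the same output.

Cai and Deppe \cite{Ca/De} introduced the classical-quantum model and pointed out that this argument breaks down (see also the survey \cite{Ca/De/Sa}). The decoder of an adversarial sender need not have a predictable outcome, so the Tender Operator Lemma does not protect the messages decoded after it. They illustrated this with a particular pair of measurements, and gave random-coding rate expressions which contain the disturbance caused by the earlier decoders. That disturbance depends on the code. One therefore still has to ask whether an optimal receiver loses anything, and if so, how much.

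In this work, we compare the actual receiver with one who has a separate copy of the output for each message. For classical channels the two are equally powerful. For quantum channels, time sharing guarantees the actual receiver only a fraction $1/k$ of the benchmark rates. We consider finite input alphabets, finite-dimensional outputs, deterministic codes, and at most $s$ adversaries among $k$ senders, where $1\le s<k$. Our results are as follows.

\begin{itemize}
\item We characterize the zero-error capacity region of every such channel (Theorem \ref{main}). The rate lost to disturbance is expressed by a semidefinite program for each \emph{pair} of groups of at most $s$ senders. In particular, with one adversary, if every two messages can be decoded together, then all $k$ can, at the same asymptotic rates. The formula is regularized; the problem contains the Shannon capacity of a graph \cite{Sh}.
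\item Every sender can keep half of its zero-error benchmark rate, all at the same time, whatever $k$ and $s$ are. More precisely, we find a polytope of guaranteed rates (Corollary \ref{half}) and channels whose zero-error capacity region is exactly this polytope (Theorem \ref{family}). For $s=1$ we also find the region of channels built from arbitrary pairs of bases.
\item Under vanishing maximal error the two receivers have the same capacity region, and the messages can be decoded in any order (Theorem \ref{vanish}). We do not evaluate this common region, and we do not treat the average-error criterion of \cite{Ca/De}.
\end{itemize}

For a fixed code, our decoding problem is an instance of state discrimination with post-measurement information \cite{Ba/We/Wi}, whose relation to measurement incompatibility is studied in \cite{Ca/He/To}. The closest antecedent of our pairwise condition is \cite{Ak/Ka/Ma}, which treats perfect discrimination for two sets of pure states. The last step of our decoder is an operator version of the fact that diagonally dominant matrices have factor width at most two \cite{Bo}. Factor width governs the error-free identification of a pure state up to a short list \cite{Jo}; see \cite{Da/Gi/La} for zero-error list decoding, and \cite{Du/Se/Wi} for zero-error quantum communication in general.

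The main obstacle is that the output spaces belonging to different senders are never nearly orthogonal: they intersect, since all senders may be honest. Moreover, no approximation is permitted in the final decoder. We remove the intersections exactly, using a hierarchy of erasure thresholds. We then make the remaining overlaps small by a random restriction argument, and absorb them into a measurement without introducing any error.

\section{Preliminaries}

All Hilbert spaces are finite-dimensional, $\|\cdot\|$ is the operator norm, and logarithms are binary. We write $[k]=\{1,\dots,k\}$. For $S\subset[k]$, sets $M_i$ and numbers $R_i$, we put $M_S=\prod_{i\in S}M_i$ and $R(S)=\sum_{i\in S}R_i$. When speaking of spans and intersections, we identify a projector with its range.

\begin{definition}
Let $1\le s<k$. A $k$-user Byzantine multiple-access classical-quantum channel is a map $\W$ from a product $\mathcal X_1\times\dots\times\mathcal X_k$ of finite alphabets to the density operators on a Hilbert space $H$. During a transmission, a fixed set of at most $s$ senders, unknown to the receiver, is adversarial. A pair $(S,T)$ of disjoint, possibly empty subsets of $[k]$ is \emph{admissible} if $|S|,|T|\le s$.
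\end{definition}

\begin{definition}
A code $f$ of length $\ell$ consists of encoders $f_i:M_i\to\mathcal X_i^\ell$. For $a\in M_i$, let $\mathcal O^i_a$ be the set of states $\W^{\otimes\ell}(x_1,\dots,x_k)$ such that $x_i=f_i(a)$ and $x_j\in f_j(M_j)$ for all but at most $s$ indices $j$.

The code has \emph{separate error} at most $\epsilon$ if for each $i$ there is a POVM $\{D^i_a:a\in M_i\}$ with
\[
\mathrm{tr}(D^i_a\rho)\ge1-\epsilon\qquad\text{for all }a\in M_i,\ \rho\in\mathcal O^i_a .
\]
It has \emph{joint error} at most $\epsilon$ if these $k$ POVMs can be chosen as the marginals of one POVM $\{D_m:m\in M_{[k]}\}$.
\end{definition}

\begin{definition}
A sequence of codes with lengths $\ell\to\infty$ achieves $R\in[0,\infty)^k$ if $\liminf\frac1\ell\log|M_i|\ge R_i$ for all $i$. The \emph{zero-error capacity region} $\mathcal C_0(\W)$ is the set of rates achieved with joint error zero, and $\mathcal C(\W)$ is the set achieved with joint error tending to zero. The \emph{benchmark regions} $\mathcal S_0(\W)$ and $\mathcal S(\W)$ are defined in the same way with separate error.
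\end{definition}

All four regions are closed, and clearly $\mathcal C_0\subset\mathcal S_0$ and $\mathcal C\subset\mathcal S$.

Let $P^i_a$ be the projector onto the span of the supports of the states in $\mathcal O^i_a$. The separate error is zero if and only if $P^i_aP^i_b=0$ for all $i$ and $a\ne b$. A POVM $\{D_m\}$ has joint error zero if and only if
\begin{equation}\label{zero}
D_mP^i_a=0\qquad\text{whenever }m_i\ne a .
\end{equation}
If the outputs of $\W$ commute, then so do all the $P^i_a$, and hence $\mathcal C_0(\W)=\mathcal S_0(\W)$. The following quantity measures the failure of this argument in the non-commuting case.

\begin{definition}
Let $X=(X_{ab})$ be a finite array of operators on a Hilbert space. A \emph{certificate} for $X$ with bounds $(t_1,t_2)$ is a pair of arrays $(L,Y)$ such that, for all $a$ and $b$,
\[
\begin{pmatrix}L_{ab}&X_{ab}\\X_{ab}^*&Y_{ab}\end{pmatrix}\ge0,\qquad
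\sum_{b'}L_{ab'}\le t_1I,\qquad\sum_{a'}Y_{a'b}\le t_2I .
\]
We denote by $\gamma(X)$ the least $t$ for which there is a certificate with bounds $(t,t)$.
\end{definition}

Thus $\gamma(X)$ is the value of a semidefinite program. Since $(L,Y)$ can be replaced by $(\lambda L,Y/\lambda)$, only the product $t_1t_2$ matters, and its least value is $\gamma(X)^2$.

\begin{lemma}\label{gamma}
(a) The function $\gamma$ is subadditive, is unchanged on passing to the adjoint array $(X_{ab}^*)_{b,a}$, and satisfies $\gamma(X\otimes X')\le\gamma(X)\gamma(X')$. It does not increase on passing to a subarray, or to $(E_aX_{ab}E'_b)$ with contractions $E_a,E'_b$. If $X$ is block diagonal, either in its indices or with respect to an orthogonal decomposition of the Hilbert space, then $\gamma(X)$ is the maximum over the blocks.

(b) For unit vectors $v_a,w_b$,
\[
\bigl\|\,(|\langle v_a,X_{ab}w_b\rangle|)_{a,b}\bigr\|\ \le\ \gamma(X)\ \le\ \bigl\|\,(\|X_{ab}\|)_{a,b}\bigr\| .
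\]
\end{lemma}

\begin{proof}
(a) Certificates can be added, interchanged, restricted, conjugated by $E_a\oplus E_b'^*$, and combined in direct sums. For tensor products use $(L\otimes L',Y\otimes Y')$. Its block matrix is a compression of the tensor product of two positive semidefinite block matrices.

(b) Take a certificate with bounds $(t,t)$ and non-negative unit vectors $(p_a)$, $(p'_b)$. By the Cauchy--Schwarz inequality,
\[
\sum_{a,b}p_ap'_b|\langle v_a,X_{ab}w_b\rangle|\le\sum_{a,b}p_a\langle v_a,L_{ab}v_a\rangle^{1/2}\,p'_b\langle w_b,Y_{ab}w_b\rangle^{1/2}\le t .
\]
The upper bound is the Schur test. Let $G_{ab}=\|X_{ab}\|+\epsilon$. By the Perron--Frobenius theorem there are positive vectors with $Gp'=\|G\|p$ and $G^{\mathsf T}p=\|G\|p'$. Then $L_{ab}=(G_{ab}p'_b/p_a)I$ and $Y_{ab}=(G_{ab}p_a/p'_b)I$ form a certificate with bounds $(\|G\|,\|G\|)$. Let $\epsilon\to0$.
\end{proof}

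\begin{definition}
Consider a code with separate error zero. For $S\subset[k]$ and $a\in M_S$, let $P_{S,a}$ be the projector onto the intersection of the $P^i_{a_i}$, $i\in S$; for $S=\emptyset$ it is $I$. The \emph{incompatibility} of an admissible pair is
\[
\kappa(S,T):=\gamma\bigl((P_{S,a}P_{T,b})_{a\in M_S,\,b\in M_T}\bigr).
\]
\end{definition}

For fixed $S$, the projectors $P_{S,a}$ are mutually orthogonal.

\begin{lemma}\label{kappa}
We have $1\le\kappa(S,T)^2\le\min\{|M_S|,|M_T|\}$. If one POVM decodes the messages of the senders in $S\cup T$ with zero error, then $\kappa(S,T)=1$.
\end{lemma}

\begin{proof}
The output for $k$ honest senders is supported in both $P_{S,a}$ and $P_{T,b}$, where $a,b$ are the messages sent. So $\kappa\ge1$ by Lemma \ref{gamma}(b). The arrays $L_{ab}=P_{S,a}P_{T,b}P_{S,a}$ and $Y_{ab}=P_{T,b}$ form a certificate with bounds $(1,|M_S|)$, and the roles of $S$ and $T$ can be exchanged.

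If $\{D_{ab}\}$ decodes $S\cup T$ with zero error, then $P_{S,a}D_{a'b'}P_{T,b}=0$ unless $(a',b')=(a,b)$, as in \eqref{zero}. Hence $P_{S,a}P_{T,b}=P_{S,a}D_{ab}P_{T,b}$, and $L_{ab}=P_{S,a}D_{ab}P_{S,a}$, $Y_{ab}=P_{T,b}D_{ab}P_{T,b}$ is a certificate with bounds $(1,1)$.
\end{proof}

We use the matrix Chernoff bound (\cite{Ahl/Win}; in this form, \cite{Tr}). If $N_j$ are independent random $d\times d$ matrices with $0\le N_j\le hI$, $h>0$, and $\sum_j\mathbb EN_j\le\mu I$, then $\mathbb E\,\mathrm{tr}\exp(\sum_jN_j/h)\le d\exp((e-1)\mu/h)$. By Markov's inequality,
\begin{equation}\label{chernoff}
\Pr\Bigl\{\bigl\|\textstyle\sum_jN_j\bigr\|>2\mu+\tau h\Bigr\}\le d\,e^{-\tau}\qquad(\tau>0).
\end{equation}

\section{Zero-Error Message Transmission over Quantum Byzantine Multiple Access Channels}

\subsection{Impact of Measurement Incompatibility}\label{examples}

We begin with a channel on which no choice of code or decoder avoids a loss. Let $k=2$, $s=1$, $\mathcal X_1=\mathcal X_2=\{0,1,*\}$ and $H=\mathbb C^4\oplus\mathbb C^2$. For bits $a,b$, the output for $(a,b)$ is $|ab\rangle\in\mathbb C^4$. The output for $(a,*)$ is $|a\rangle\in\mathbb C^2$, and the output for $(*,b)$ is $(|0\rangle+(-1)^b|1\rangle)/\sqrt2\in\mathbb C^2$. Finally, $\W(*,*)=I/6$.

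Either sender's bit can be read without error, whatever the other sender does. The letter $*$ is useless in a codeword, since the other sender can then make the output maximally mixed. So we may take codebooks $C_1,C_2\subset\{0,1\}^n$, and $\mathcal S_0=[0,1]^2$. The outputs for $(a^n,*^n)$ and $(*^n,b^n)$ have overlap $2^{-n/2}$ in absolute value. By Lemmas \ref{gamma}(b) and \ref{kappa}, joint error zero requires
\[
\sqrt{|C_1||C_2|}\;2^{-n/2}\le1 .
\]
Thus $\mathcal C_0$ is the time-sharing triangle $R_1+R_2\le1$.

With more senders, the condition $\kappa=1$ does not make a given code decodable. Let $k=3$, $s=2$ and $\mathcal X_i=\{0,1,*\}$. If sender $i$ alone sends a bit $a$, let the output be $e^i_a\otimes e^i_a$, where $e^i_0,e^i_1$ is the eigenbasis of the $i$-th Pauli matrix. All other inputs are displayed classically, in an orthogonal summand. For the code of length one with $M_i=\{0,1\}$, Lemma \ref{gamma} gives $\kappa(S,T)=1$ for all admissible pairs. However, $D_m$ would have to annihilate the three vectors $e^i_{1-m_i}\otimes e^i_{1-m_i}$, which span the symmetric subspace. So the $D_m$ cannot sum to $I$.

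Our main result shows that obstructions of this second kind can always be removed by further coding, at no cost in rate.

\subsection{Main Result}

We need two lemmas. The first turns small overlaps into an exact measurement. Given finite sets $C_1,\dots,C_k$ and a family $\mathcal U$ of subsets of $[k]$, a \emph{label} is a tuple $\alpha\in C_U$ with $U\in\mathcal U$. Two labels are \emph{consistent} if they agree on every sender they have in common.

\begin{lemma}\label{glue}
Suppose that a projector $E_\alpha$ on a Hilbert space $\mathcal H$ is given for every label, that $E_\alpha E_\beta=0$ for inconsistent labels, and that
\[
\gamma\bigl((E_\alpha E_\beta)_{\alpha\in C_U,\,\beta\in C_{U'}}\bigr)\le2^{-k}\qquad\text{for all distinct }U,U'\in\mathcal U .
\]
Then there is a POVM $\{D_m:m\in C_{[k]}\}$ such that $D_mE_\alpha=0$ unless $m$ extends $\alpha$.
\end{lemma}

\begin{proof}
Choose a certificate with bounds $(2^{-k},2^{-k})$ for each unordered pair $\{U,U'\}$, and take square roots of its block matrices. For each unordered pair $\{\alpha,\beta\}$ of distinct consistent labels, this gives a space $\mathcal K_{\{\alpha,\beta\}}$ and operators $A_{\alpha\beta},A_{\beta\alpha}:\mathcal H\to\mathcal K_{\{\alpha,\beta\}}$ with
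\[
A_{\alpha\beta}^*A_{\beta\alpha}=E_\alpha E_\beta,\qquad\sum_\beta A_{\alpha\beta}^*A_{\alpha\beta}\le|\mathcal U|\,2^{-k}I\le I .
\]
Let $A_\alpha=(I-\sum_\beta A_{\alpha\beta}^*A_{\alpha\beta})^{1/2}$, regarded as a map into a new copy $\mathcal K_{\{\alpha\}}$ of $\mathcal H$. Let $\mathcal K$ be the orthogonal sum of all these spaces, and put
\[
\Gamma_\alpha:=\Bigl(A_\alpha+\sum_\beta A_{\alpha\beta}\Bigr)E_\alpha:\ \mathcal H\to\mathcal K .
\]
Then $\Gamma_\alpha^*\Gamma_\beta=E_\alpha E_\beta$ for all $\alpha,\beta$. For $\alpha=\beta$ this follows from the choice of $A_\alpha$. Distinct consistent labels share exactly the summand $\mathcal K_{\{\alpha,\beta\}}$, and inconsistent labels share none. Therefore $\sum_\alpha E_\alpha v_\alpha\mapsto\sum_\alpha\Gamma_\alpha v_\alpha$ is a well-defined isometry on the span of the $E_\alpha$.

To each summand of $\mathcal K$ assign a tuple $m$ which extends the one or two labels indexing it. The receiver applies the isometry, measures the summand, and outputs the assigned tuple. On the orthogonal complement of the span he outputs a fixed tuple. A vector in $E_\alpha$ reaches only summands whose index contains $\alpha$.
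\end{proof}

The second lemma describes how $\gamma$ decreases when rows are selected at random.

\begin{lemma}\label{sample}
Let $X$ be an array of operators on $\mathcal H$ with $N$ columns and with rows indexed by $\Omega\times\Theta$. For $C\subset\Omega$, let $X_C$ be the subarray with rows $C\times\Theta$. If $C$ contains each element of $\Omega$ independently with probability $\eta$, then, with probability at least $1-N\dim\mathcal H\,e^{-\tau}$,
\[
\gamma(X_C)^2\le4\eta\,\gamma(X)^2+2\tau\max_{x\in\Omega}\gamma(X_{\{x\}})^2 .
\]
\end{lemma}

\begin{proof}
Let $h=\max_x\gamma(X_{\{x\}})^2$; we may assume $h>0$. Take a certificate $(L,Y)$ for $X$ with bounds $(1,\gamma(X)^2)$. Take a certificate with bounds $(1,h)$ for every $X_{\{x\}}$, and collect these in arrays $(L',Y')$.

We combine the two by the parallel sum of \cite{An/Du}. Fix an entry and omit its indices. For $\epsilon>0$, Schur complements give
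\[
L+L'\ge X\bigl((Y+\epsilon I)^{-1}+(Y'+\epsilon I)^{-1}\bigr)X^* .
\]
Let $Y''$ be a limit point of $((Y+\epsilon I)^{-1}+(Y'+\epsilon I)^{-1})^{-1}$ as $\epsilon\to0$. Then
\[
\begin{pmatrix}L+L'&X\\X^*&Y''\end{pmatrix}\ge0,\qquad Y''\le Y,\qquad Y''\le Y' .
\]
The matrices $N_x=\bigoplus_b\sum_{\theta\in\Theta}Y''_{(x,\theta),b}$ therefore satisfy both $0\le N_x\le hI$ and $\sum_xN_x\le\gamma(X)^2I$. By \eqref{chernoff}, with the stated probability, $(L+L',Y'')$ restricts to a certificate for $X_C$ with bounds $(2,\,2\eta\gamma(X)^2+\tau h)$.
\end{proof}

\begin{theorem}\label{main}
Let $\W$ be a $k$-user Byzantine multiple-access classical-quantum channel with at most $s$ adversarial senders. For a code $f$ of length $\ell$ with separate error zero, let $\mathcal R(f)$ be the set of $R\in[0,\infty)^k$ such that
\begin{equation}\label{region}
R(S\cup T)\le\frac1\ell\Bigl(\log|M_{S\cup T}|-2\log\kappa(S,T)\Bigr)\qquad\text{for all admissible }(S,T).
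\end{equation}
Then $\mathcal C_0(\W)$ is the closure of the union of the polytopes $\mathcal R(f)$ over all such codes.
\end{theorem}

\begin{proof}
For the converse, a code with joint error zero has $\kappa(S,T)=1$ for all admissible pairs, by Lemma \ref{kappa}. Its rate vector, and every smaller one, thus lies in its own polytope.

For the direct part, fix $f$ and $R\in\mathcal R(f)$. We use $f$ as an inner code on $n$ consecutive blocks. A word of sender $i$ is then an element of $\Omega_i:=M_i^n$, and we view $\alpha\in\Omega_U$ as a string $(\alpha_1,\dots,\alpha_n)$ over $M_U$. Let $\mathcal U=\{U\subset[k]:|U|\ge k-s\}$ be the family of possible sets of honest senders. All asymptotic notation refers to $n\to\infty$ with $f$ fixed.

\emph{Step 1: Erasure thresholds.}
For $U\in\mathcal U$, complete the projectors $P_{U,a}$ to a projective measurement by an erasure outcome $P_{U,?}:=I-\sum_aP_{U,a}$. For a string $y$ over $M_U\cup\{?\}$, put $P_{U,y}=\bigotimes_{t=1}^nP_{U,y_t}$. If $U\subset\hat U$ and $b\in M_{\hat U}$, then $P_{\hat U,b}$ is contained in $P_{U,a}$ when $b$ extends $a$, and is orthogonal to it otherwise. Consequently,
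\begin{equation}\label{commute}
P_{U,y}\text{ and }P_{\hat U,y'}\text{ commute whenever }U\subset\hat U .
\end{equation}
Let $r_j=\lfloor n^{j/(k+1)}\rfloor$ for $j\in[k]$, so that $r_{j-1}\log n=o(r_j)$ for $j\geq2$ and $r_k\log n=o(n)$. For $J\subset[n]$, let $\alpha^J$ be $\alpha$ with the letters in $J$ replaced by $?$. For $\alpha\in\Omega_U$ define the projectors
\[
Z_\alpha:=\sum_{|J|\le r_{|U|}}P_{U,\alpha^J},\qquad
F_U:=\sum_{y\text{ with more than }r_{|U|}\text{ erasures}}P_{U,y}.
\]
Let $\alpha\in\Omega_U$ and $\beta\in\Omega_{U'}$ be consistent, let $\hat U=U\cup U'$, and let $\alpha\cup\beta\in\Omega_{\hat U}$ be their common extension. Then
\begin{equation}\label{split}
Z_\alpha Z_\beta=Z_\alpha Z_{\alpha\cup\beta}Z_\beta+X_{\alpha\beta},\qquad\text{where }X_{\alpha\beta}:=Z_\alpha F_{\hat U}Z_\beta .
\end{equation}
To see this, insert $I=\sum_yP_{\hat U,y}$ between $Z_\alpha$ and $Z_\beta$. A term vanishes unless every unerased letter $y_t$ extends both $\alpha_t$ and $\beta_t$. Among the strings with at most $r_{|\hat U|}$ erasures, those with this property are exactly the ones appearing in $Z_{\alpha\cup\beta}$.

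\emph{Step 2: Two estimates for $X$.}
Let $U,U'\in\mathcal U$ be incomparable, that is, neither contains the other. Put $\hat r=r_{|\hat U|}$ and $r=r_{|\hat U|-1}$, so that $r_{|U|},r_{|U'|}\le r$. Let $S\subset U\setminus U'$ and $T\subset U'\setminus U$. The pair $(S,T)$ is admissible. Consider the subarrays of $X$ in which the words of the senders in $S\cup T$ vary freely and the words of the other senders in $\hat U$ are fixed. Let $g(S,T)$ be the largest value of $\gamma$ on such a subarray. We claim that, for a constant $c\in(0,1)$ depending only on $\W$, $s$ and $f$,
\begin{align}
g(S,T)&\le2^{o(n)}\kappa(S,T)^n,\label{big}\\
g(\emptyset,\emptyset)&\le(n+1)^{2r}c^{\,\hat r-2r}.\label{small}
\end{align}
The array $X$ is a sum of at most $(n+1)^{2r}$ arrays
\[
X^{J,J'}_{\alpha\beta}=P_{U,\alpha^J}F_{\hat U}P_{U',\beta^{J'}},\qquad|J|,|J'|\le r,
\]
and we estimate each of them.

Write $a_t$ for the $S$-part of $\alpha_t$ and $b_t$ for the $T$-part of $\beta_t$. By \eqref{commute}, and since $P_{U,\alpha_t}\le P_{S,a_t}$ and $P_{U',\beta_t}\le P_{T,b_t}$,
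\[
X^{J,J'}_{\alpha\beta}=F_{\hat U}P_{U,\alpha^J}\Bigl(\bigotimes_{t\notin J\cup J'}P_{S,a_t}P_{T,b_t}\otimes\bigotimes_{t\in J\cup J'}I\Bigr)P_{U',\beta^{J'}} .
\]
The factors outside the bracket are contractions depending only on the row and only on the column, respectively. The bracket is a tensor product of $n$ arrays indexed by $M_S\times M_T$. For $t\notin J\cup J'$ the array has $\gamma=\kappa(S,T)\ge1$. For the at most $2r$ other positions all entries are $I$, and $\gamma\le|M_{[k]}|$. Lemma \ref{gamma} gives $g(S,T)\le(n+1)^{2r}|M_{[k]}|^{2r}\kappa(S,T)^n$, which is \eqref{big}.

For \eqref{small} we bound the norm of a single entry. Let $a\in M_U$ and $b\in M_{U'}$ be consistent. The projectors $P_{U,a}P_{\hat U,?}$ and $P_{U',b}P_{\hat U,?}$ have trivial intersection, because a common vector would lie in both $P_{\hat U,a\cup b}$ and $P_{\hat U,?}$. In finite dimension their product therefore has norm less than $1$. As there are finitely many choices, there is a $c\in(0,1)$ with
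\[
\|P_{U,a}P_{\hat U,?}P_{U',b}\|\le c
\]
for all of them. Now write $F_{\hat U}=\sum_{|K|>\hat r}Q_K$, where
\[
Q_K=\bigotimes_{t\in K}P_{\hat U,?}\otimes\bigotimes_{t\notin K}(I-P_{\hat U,?}).
\]
The $Q_K$ are mutually orthogonal and commute with $P_{U,\alpha^J}$ and $P_{U',\beta^{J'}}$. Hence
\[
\|X^{J,J'}_{\alpha\beta}\|=\max_{|K|>\hat r}\|P_{U,\alpha^J}Q_KP_{U',\beta^{J'}}\|\le c^{\,\hat r-2r},
\]
since each position in $K\setminus(J\cup J')$ contributes a tensor factor of norm at most $c$. This proves \eqref{small}. By the choice of thresholds, its right-hand side tends to zero faster than any power of $n$.

\emph{Step 3: The codebooks.}
Call sender $i$ active if $R_i>0$. Fix $\xi>0$ smaller than $\ell R_i$ for all active $i$. An inactive sender gets a codebook $C_i$ consisting of one fixed word. For an active sender, include each word of $\Omega_i$ in $C_i$ independently with probability
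\[
\eta_i=2^{n(\ell R_i-\xi)}|M_i|^{-n}.
\]
By \eqref{region}, if $(S,T)$ is admissible and $S\cup T$ is a non-empty set of active senders, then
\begin{equation}\label{slack}
\kappa(S,T)^{2n}\prod_{i\in S\cup T}\eta_i\le2^{-n\xi}.
\end{equation}
In particular, $\eta_i\le1$.

Fix incomparable $U,U'\in\mathcal U$ and words for the senders in $U\cap U'$. A \emph{box} specifies, for each other sender $i\in\hat U$, whether its word ranges over $C_i$, over $\Omega_i$, or over a given singleton. Each box determines a subarray of $X$. Apply Lemma \ref{sample} with $\tau=n^2$ to every box and every active sender who ranges over $C_i$ in it, conditionally on the other codebooks. For senders in $U'\setminus U$, apply it to the adjoint array. The number of applications, counting all choices of $U$, $U'$ and the common words, is $2^{O(n)}$, and so are all array sizes and dimensions. Thus, with probability tending to $1$, all the resulting inequalities hold.

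Each inequality bounds $\gamma^2$ of a box by $6n^2$ times the larger of two terms: $\eta_i\gamma^2$ of the box with $C_i$ replaced by $\Omega_i$, and the largest $\gamma^2$ with $C_i$ replaced by a singleton. We eliminate the random codebooks one after another, much as in polynomial concentration bounds \cite{Ki/Vu}. For the box in which every sender ranges over its codebook, we obtain
\[
\gamma^2\le(6n^2)^k\max_{S,T}\ g(S,T)^2\prod_{i\in S\cup T}\eta_i ,
\]
where $S\subset U\setminus U'$ and $T\subset U'\setminus U$ consist of active senders. The right-hand side tends to zero: use \eqref{small} if $S\cup T=\emptyset$, and \eqref{big} with \eqref{slack} otherwise.

Put $X_{\alpha\beta}=0$ for inconsistent pairs. The array indexed by $C_U\times C_{U'}$ is then block diagonal, with one block for each choice of common words. Together with Chebyshev's inequality, this shows that for large $n$ there are codebooks with $|C_i|\ge\frac12 2^{n(\ell R_i-\xi)}$ for all active $i$ and
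\begin{equation}\label{good}
\gamma\bigl((X_{\alpha\beta})_{\alpha\in C_U,\,\beta\in C_{U'}}\bigr)\le2^{-k}\qquad\text{for all incomparable }U,U'\in\mathcal U .
\end{equation}
Finally, select greedily from each $C_i$ a subset of minimum Hamming distance greater than $2r_k$, and call it $C_i$ again. A Hamming ball of radius $2r_k$ has $2^{o(n)}$ elements, so the rates are unaffected. Passing to subsets preserves \eqref{good}.

\emph{Step 4: The decoder.}
From now on, labels are formed from these codebooks. If $\alpha\in C_U$ and $\beta\in C_{U'}$ are inconsistent, their words for some common sender differ in more than $2r_k$ positions. For $|J|,|J'|\le r_k$, one such position lies outside $J\cup J'$, and so $P_{U,\alpha^J}P_{U',\beta^{J'}}=0$. Thus $Z_\alpha Z_\beta=0$.

Let $Z^+_\alpha$ be the projector onto the span of all $Z_\omega$ such that the label $\omega$ properly extends $\alpha$. By \eqref{commute}, $Z_\alpha$ commutes with each of these $Z_\omega$, and hence with $Z_\alpha^+$. Therefore
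\[
E_\alpha:=Z_\alpha(I-Z_\alpha^+)
\]
is a projector. It satisfies $E_\alpha\le Z_\alpha$, and $E_\alpha Z_\omega=0$ whenever $\omega$ properly extends $\alpha$. Also, $Z_\alpha$ lies in the span of $E_\alpha$ and $Z_\alpha^+$. By downward induction on the number of senders in $\alpha$,
\begin{equation}\label{span}
Z_\alpha\text{ lies in the span of the }E_\omega\text{ with }\omega\text{ equal to or extending }\alpha .
\end{equation}

We verify the hypotheses of Lemma \ref{glue}. If $\alpha$ and $\beta$ are inconsistent, or if one properly extends the other, then $E_\alpha E_\beta=0$. In the remaining case for distinct labels, they are consistent and $U,U'$ are incomparable. Then $\alpha\cup\beta$ properly extends $\alpha$, and \eqref{split} gives
\[
E_\alpha E_\beta=E_\alpha Z_\alpha Z_\beta E_\beta=E_\alpha X_{\alpha\beta}E_\beta .
\]
The required bound now follows from \eqref{good} and Lemma \ref{gamma}(a).

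Let $\{D_m\}$ be the POVM given by Lemma \ref{glue}. By \eqref{span}, $D_mZ_\alpha=0$ unless $m$ extends $\alpha$. Suppose that the senders in $U\in\mathcal U$ are honest and send $\alpha$. Whatever the others send, the output in block $t$ is supported in $P_{U,\alpha_t}$. The whole output is thus supported in $P_{U,\alpha}\le Z_\alpha$, and the receiver recovers $\alpha$ with certainty. Letting $n\to\infty$ and then $\xi\to0$ shows that $R\in\mathcal C_0(\W)$.
\end{proof}

\begin{corollary}\label{pairs}
Suppose that $R$ is achieved by codes in which every set of at most $2s$ senders has its own zero-error decoder. Then $R\in\mathcal C_0(\W)$.
\end{corollary}

\begin{proof}
By Lemma \ref{kappa}, these codes have $\kappa(S,T)=1$ for all admissible pairs. Apply Theorem \ref{main}.
\end{proof}

For $B\in[0,\infty)^k$, define the polytope
\[
\mathcal P_s(B):=\bigl\{R\in[0,\infty)^k:\ R(S\cup T)\le\max\{B(S),B(T)\}\text{ for all admissible }(S,T)\bigr\}.
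\]

\begin{corollary}\label{half}
For every $\W$ and every $B\in\mathcal S_0(\W)$, we have $\mathcal P_s(B)\subset\mathcal C_0(\W)$. In particular,
\[
\tfrac12\,\mathcal S_0(\W)\subset\mathcal C_0(\W)\subset\mathcal S_0(\W).
\]
\end{corollary}

\begin{proof}
For $\epsilon\in(0,1)$, take a code $f$ with separate error zero and rates at least $(1-\epsilon)B$. By Lemma \ref{kappa}, the right-hand side of \eqref{region} is at least $\frac1\ell\max\{\log|M_S|,\log|M_T|\}$. So $(1-\epsilon)\mathcal P_s(B)\subset\mathcal R(f)\subset\mathcal C_0(\W)$. Let $\epsilon\to0$, and note that $B/2\in\mathcal P_s(B)$.
\end{proof}

\subsection{Single-Letter Regions and Optimality of the Factor One Half}

We now generalize the first example of Section \ref{examples}. Fix integers $q_i\ge2$, and put $A_i=\mathbb Z/q_i\mathbb Z$ and $B_i=\log q_i$. For each unordered admissible pair $\{S,T\}$ of non-empty sets, choose a Hilbert space $H_{ST}$ with two orthonormal systems $(u^{S|T}_a)_{a\in A_S}$ and $(u^{T|S}_b)_{b\in A_T}$. Put
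\[
G_{ST}:=\bigl(|\langle u^{S|T}_a,u^{T|S}_b\rangle|\bigr)_{a,b},\qquad\lambda_{ST}:=\max\{1,\|G_{ST}\|\}.
\]
The alphabet $\mathcal X_i$ consists of $A_i$ and of the \emph{attack letters} $(S,z)$, where $S\subset[k]$ and $z\in A_{[k]}$. The output space is an orthogonal sum of sectors. There is a one-dimensional sector for each input tuple $x$, and a copy of $H_{ST}$ for each triple $(\{S,T\},z,y)$ with $z\in A_{[k]}$ and $y\in A_{[k]\setminus(S\cup T)}$.

Given an input $x$, let $T$ be the set of senders who use attack letters. We define $\W(x)$ as follows.
\begin{itemize}
\item If $|T|>s$, it is the maximally mixed state on the whole output space.
\item If $1\le|T|\le s$, and the first member of $T$ sends $(S,z)$ with $S\ne\emptyset$ and $(S,T)$ admissible, it is the pure state $u^{S|T}_{x_S+z_S}$ in the sector $(\{S,T\},z,x_{[k]\setminus(S\cup T)})$.
\item Otherwise, it is the pure state of the sector $x$.
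\end{itemize}
In the second case the sector does not reveal which of $S$ and $T$ is attacking.

\begin{theorem}\label{family}
Every channel of this form has $\mathcal S_0(\W)=\prod_i[0,B_i]$. Moreover:

(a) If $s=1$, then for every choice of orthonormal systems, $\mathcal C_0(\W)$ is given by
\[
0\le R_i\le B_i,\qquad R_i+R_j\le B_i+B_j-2\log\lambda_{\{i\}\{j\}}\quad(i\ne j).
\]

(b) Let $s$ be arbitrary, let $\dim H_{ST}=\max\{|A_S|,|A_T|\}$, and take the two systems from the standard basis and the Fourier basis, respectively. Then $\mathcal C_0(\W)=\mathcal P_s(B)$.
\end{theorem}

\begin{proof}
Let $f$ be the code of length one with $M_i=A_i$. Suppose that sender $i$ is honest. Either the sector displays $x_i$, or it displays $z$ and a pair $\{S,T\}$ with, say, $i\in S$. In the latter case $S$ is not the attacking set, so a measurement in the system $u^{S|T}$ reveals $x_i$. Hence $f$ and its powers have separate error zero.

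Next, take any code and replace every attack letter in its codewords by $0$. We claim that no $P^i_a$ becomes larger. Consider an output in $\mathcal O^i_a$ for the new code, and enlarge the set of deviating senders to a set $T$ of size exactly $s$ which does not contain $i$. In the old code, let the senders outside $T$ send the same messages. Wherever one of them uses an attack letter, let all of $T$ use attack letters, which makes the output at that position maximally mixed. Elsewhere let $T$ act as before. The support of this old output contains that of the new one, which proves the claim.

For both separate and joint error zero, we may therefore identify the message sets with codebooks $C_i\subset A_i^n$. This gives the formula for $\mathcal S_0$.

Suppose that the joint error is zero. Fix a non-empty admissible pair $S,T$, codewords for all other senders, and $z\in A_{[k]}^n$. Let $v_a$ be the output when $S$ sends $a\in C_S$ and $T$ sends $(S,z_t)$ at every position $t$. Let $w_b$ be the output when $T$ sends $b\in C_T$ and $S$ sends $(T,z_t)$ at every position $t$. These vectors belong to the same sequence of sectors, and they lie in $P_{S,a}$ and $P_{T,b}$, respectively. By Lemmas \ref{gamma}(b) and \ref{kappa}, the submatrix of $G_{ST}^{\otimes n}$ with rows $C_S+z_S$ and columns $C_T+z_T$ has norm at most $1$.

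Let $p,p'$ be non-negative unit vectors with $\langle p,G_{ST}^{\otimes n}p'\rangle=\|G_{ST}\|^n$. Then
\[
\sum_{\substack{a\in C_S+z_S\\ b\in C_T+z_T}}p_a\,(G_{ST}^{\otimes n})_{ab}\,p'_b\le\Bigl(\sum_{a\in C_S+z_S}p_a^2\sum_{b\in C_T+z_T}p_b'^2\Bigr)^{1/2}.
\]
Average over uniform $z$. Each pair $(a,b)$ is included with probability $\eta=|C_{S\cup T}|/|A_{S\cup T}|^n$. By concavity of the square root, $\eta\|G_{ST}\|^n\le\sqrt\eta$. Since also $\eta\le1$, every $R\in\mathcal C_0(\W)$ satisfies
\begin{equation}\label{outer}
R(S\cup T)\le B(S\cup T)-2\log\lambda_{ST}.
\end{equation}

For (a), by \eqref{outer} and Theorem \ref{main}, it remains to show that $f$ has $\kappa(\{i\},\{j\})\le\lambda_{\{i\}\{j\}}$. The array $(P^i_aP^j_b)$ is block diagonal with respect to the sectors. In a sector belonging to the pair $\{\{i\},\{j\}\}$, the norms of its entries form a shifted copy of $G_{\{i\}\{j\}}$, and Lemma \ref{gamma}(b) applies. Every other sector displays $x_i$ or $x_j$. There, one of the two families has at most one non-zero projector, and the first certificate in the proof of Lemma \ref{kappa} gives $\gamma\le1$.

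For (b), all entries of $G_{ST}$ equal $(\dim H_{ST})^{-1/2}$, so $\lambda_{ST}^2=\min\{|A_S|,|A_T|\}$. Thus \eqref{outer} and $R_i\le B_i$ give $\mathcal C_0(\W)\subset\mathcal P_s(B)$. Corollary \ref{half} gives the reverse inclusion.
\end{proof}

For instance, if senders $i$ and $j$ are assigned qubit bases whose Bloch axes form an angle $\theta\in[0,\pi]$, the constraint in (a) reads
\[
R_i+R_j\le2-\log(1+\sin\theta).
\]
In (b) with all $q_i=2$, the region is $\{R\ge0:R_i+R_j\le1\text{ for }i\ne j\}$ for every $s$, as one sees by matching the members of $S$ with those of $T$. The largest sum rate is then $k/2$, against $k$ for the benchmark. A single adversary can therefore halve the zero-error sum rate, and by Corollary \ref{half} no coalition can reduce it below half of the corresponding benchmark.

\subsection{Comparison with Vanishing Error}

The loss disappears when a vanishing error probability is allowed. The proof smooths the decoding rule, an idea related to the connection between gentle measurement and differential privacy in \cite{Aa/Ro}.

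\begin{theorem}\label{vanish}
For every $\W$ and $s$, we have $\mathcal C(\W)=\mathcal S(\W)$. The whole region is achieved by decoding the messages one after another, in any prescribed order.
\end{theorem}

\begin{proof}
Take a code of length $\ell$ with separate error at most $\delta^2$, where $0<\delta<1/5$, and use it on $n\ge1/\delta$ blocks. By Naimark's theorem, after ancillas are attached to each block, the POVM for sender $i$ is realized by a projective measurement $\{Q^i_a\}$. For $y\in M_i^n$, write $Q^i_y=\bigotimes_tQ^i_{y_t}$. Greedy selection gives codebooks $C_i\subset M_i^n$ with minimum distance greater than $5\delta n$ and
\[
|C_i|\ge2^{-n}|M_i|^{(1-5\delta)n}.
\]

Let $c(y)$ be a codeword of $C_i$ nearest to $y$, and let $d(y)$ be its distance from $y$. Let $\theta(y)$ be $0$ for $d(y)\le\delta n$, be $\pi/2$ for $d(y)\ge2\delta n$, and depend linearly on $d(y)$ in between. In a new register with basis $C_i\cup\{\perp\}$, put
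\[
\phi_i(y)=\cos\theta(y)\,|c(y)\rangle+\sin\theta(y)\,|{\perp}\rangle .
\]
Suppose that $y$ and $y'$ differ in one position. If both cosines are non-zero, then $c(y)=c(y')$ by the minimum distance. In every case, therefore, $\|\phi_i(y)-\phi_i(y')\|\le\pi/(2\delta n)$.

To decode sender $i$, the receiver applies the isometry $V_i=\sum_yQ^i_y\otimes\phi_i(y)$ and measures the new register. He treats $\perp$ as an arbitrary message.

Let $O$ be a contraction acting only on block $t$. Define $V_i'$ like $V_i$, but with $y_t$ replaced by a fixed letter in the argument of $\phi_i$. This isometry acts trivially on block $t$, and $\|V_i-V_i'\|\le\pi/(2\delta n)$. Hence
\[
\|V_i^*(O\otimes I)V_i-O\|\le\frac{\pi}{\delta n}.
\]
This is an operator bound, so it applies whether or not sender $i$ is honest.

Now let sender $j$ be honest and send $x\in C_j$. The projector $I-Q^j_{x_t}$ on block $t$ initially has expectation at most $\delta^2$. When the turn of sender $j$ comes, its expectation is at most $\delta^2+k\pi/(\delta n)$, which is at most $2\delta^2$ for large $n$. By Markov's inequality, the strings $y$ at distance more than $\delta n$ from $x$ then have total probability at most $2\delta$ under $\{Q^j_y\}$. For all other strings, $\phi_j(y)=|x\rangle$. So the joint error is at most $2\delta$, and the rate of sender $i$ is at least $((1-5\delta)\log|M_i|-1)/\ell$. Letting $\delta\to0$ and $\ell\to\infty$ completes the proof.
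\end{proof}

\section{Conclusion and Future Directions}

We have determined how much rate measurement disturbance can cost on finite-dimensional Byzantine multiple-access classical-quantum channels with deterministic codes. Under vanishing maximal error it costs nothing. Under zero error it costs at most half of each rate, and this bound is attained. The bound does not depend on the number of senders because, after coding, only the incompatibility between two groups of senders at a time remains relevant.

Two questions seem natural. For rates in $\mathcal S_0(\W)\setminus\mathcal C_0(\W)$, the error can be made to vanish but cannot be made zero, and its optimal decay is not determined here. It would also be interesting to know whether a fraction of the benchmark independent of $k$ can be guaranteed when the senders transmit quantum states that must be recovered exactly.

\end{document}
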